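\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Xsafe}{X_{\mathrm{safe}}}
\newcommand{\Prop}{\mathfrak{p}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}
\newcommand{\Plo}{\underline{P}}
\newcommand{\Pup}{\overline{P}}

\title{\LARGE \bf On the Limits of Reach-Set Interval MDP Abstractions}
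\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what interval MDP (IMDP) abstractions built from reachable sets compute under infinite refinement, and whether a better partition can make them asymptotically optimal. We consider finite-horizon temporal logic specifications and $C^1$ systems whose noise has a density and acts in all state directions. On uniform grids, with the noise partition refined faster than the grid, we prove that the IMDP bounds converge, away from region boundaries, to the values of explicit risk-sensitive control problems. The risk level is determined by the minors of the Jacobian. Allowing arbitrary Borel partitions, we prove that the ambiguity can be made to vanish if and only if the Jacobian product along every nondegenerate periodic trajectory in the interior of the safe set is nilpotent. In that case, some partitions are asymptotically optimal. Otherwise, for single-action systems, there is a specification on which no sequence of fine partitions closes the gap between the bounds. Finally, for single-action linear systems with additive noise and eigenvalues $\lambda_i$, every fine partition overestimates, at some state, the one-step probability of a sufficiently rare event near an interior nondegenerate fixed point by a factor asymptotically at least $\prod_i(1+|\lambda_i|)$. This constant is optimal when the eigenvalues are real.
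\end{abstract}

\section{Introduction}

Finite abstractions provide certified bounds on the probability that a stochastic system meets a temporal logic specification. For general nonlinear dynamics, a standard construction partitions the state and noise spaces, computes one-step reachable sets, and records the result as an \emph{interval MDP} (IMDP) \cite{skovbekk}. We call it a \emph{reach-set IMDP}. When its bounds are too loose, the usual response is to refine the partition. Gracia and Lahijanian \cite{source} recently showed that this can fail: on uniform partitions of non-contractive systems, the gap between the bounds need not close. This leads us to ask: ``\emph{if a reach-set IMDP does not converge to the original control problem, which problem does it converge to, and can any partition remove the difference?}'' We answer both parts for smooth systems with nondegenerate noise.

IMDPs \cite{givan} whose intervals are the exact extrema of the transition kernel over a cell are known to converge under continuity assumptions \cite{lahijanian,jaeger}. Reach-set IMDPs avoid computing these extrema, at the price of wider intervals. Work \cite{source} proves that \emph{vanishing ambiguity} suffices for asymptotic optimality and that set-valued MDPs have this property. Its negative result on IMDPs is established by a counterexample, which does not identify a limit. It suggests, without proof, that the failure persists on non-uniform partitions. Other works reduce the conservatism by moving to richer abstraction classes \cite{l4dc,beyond,ismdp}. As far as we know, neither the limit of reach-set IMDPs nor a lower bound valid for all partitions has been obtained.

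We draw on several earlier ideas. For non-stochastic systems, \cite{weber} predicts how many grid cells a reachable box meets by modeling its position as uniformly random, and then optimizes the aspect ratio of the grid. In our setting, the noise makes this model asymptotically exact. The correspondence between robust MDPs and nested risk measures is classical \cite{rusz,osogami}; here, a specific risk measure is produced by the discretization itself. Our linear bound rests on a sumset inequality of Krachun and Petrov \cite{kp}.

We make three contributions, all under Assumptions~\ref{ass:regions}--\ref{ass:smooth}. (i) We identify the limit on uniform grids with sufficiently fine noise partitions. For additive noise, the lower bound converges to a nested mixture of the mean and the \emph{conditional value-at-risk} (CVaR). (ii) We characterize the systems for which some sequence of partitions has vanishing ambiguity. The criterion is nilpotency along cycles, and non-contractivity is neither necessary nor sufficient for failure. (iii) For single-action linear systems, we bound how much any partition must overestimate a rare one-step event. The bound is exact for real spectrum, and within a factor $1.21$ per pair of non-real eigenvalues in general.

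\section{Basic Notation}

We write $\Lcal$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Ball(x,\rho)$ for an open ball, $\bar K$ for the closure of $K$, and $t_+:=\max\{t,0\}$. For $K,K'\subseteq\reals^n$, let
\begin{align*}
K\pm K'&:=\{x\pm x' : x\in K,\ x'\in K'\},\\
K\ominus K'&:=\{x : x+K'\subseteq K\}.
\end{align*}
If $K$ and $K'$ are Borel, these sets are analytic or co-analytic, hence Lebesgue measurable. We let $Q:=[0,1)^n$. For a square matrix $F$ with eigenvalues $\lambda_i$, counted with algebraic multiplicity, we let
\[
H(F):=\textstyle\prod_i(1+|\lambda_i|).
\]
For $\beta\in(0,1]$, the mean of the lowest $\beta$-fraction of a bounded random variable $Y$ is $\mathrm{CVaR}_\beta(Y):=\min\{\E[\xi Y]: 0\le\xi\le1/\beta,\ \E[\xi]=1\}$.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,a_t,w_t),
\end{equation}
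where $x_t\in\reals^n$, the action $a_t$ lies in a finite set $A$, and the $w_t$ are i.i.d.\ with law $P_W$ on a compact set $W\subset\reals^d$. Its transition kernel is $\Tau(\cdot\mid x,a)$, and $\E$ denotes expectation over $w\sim P_W$.

The safe set $\Xsafe$ is compact, and $X$ is a compact box whose interior contains $\Xsafe$ and all its one-step successors. A finite Borel partition $R$ divides $X$ into regions of interest, with $\Xsafe$ a union of regions. The labeling $L$ is constant on each region. Specifications are LTL$_f$ formulas \cite{ltlf} of the form $\varphi=\square\Prop_{\mathrm{safe}}\land\varphi'$. As in \cite{source}, $p_T(x)$ is the optimal probability, starting from $x$, that some prefix of the trajectory satisfies $\varphi$ within $T$ steps.

\begin{assumption}\label{ass:regions}
The set $\Delta:=\bigcup_{r\in R}\partial r$ has $\Lcal(\Delta)=0$.
\end{assumption}

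\begin{assumption}\label{ass:density}
$P_W$ has a density $\pi_W$ that is positive and continuous on an open set $W^\circ\subseteq W$ with $P_W(W^\circ)=1$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
Each map $f(\cdot,a,\cdot)$ is $C^1$ on $\reals^n\times\reals^d$. For all $x\in\Xsafe$ and $a\in A$, the matrix $D_wf(x,a,w)$ has rank $n$ for $P_W$-almost every $w$.
\end{assumption}

The noise need not be additive. We write $J(x,a,w):=D_xf(x,a,w)$ for the Jacobian.

\begin{problem}\label{prob}
Let $\underline p_T\le p_T\le\overline p_T$ be the bounds returned by a reach-set IMDP abstraction of System~\eqref{eq:sys}. Determine
\begin{itemize}
\item[(i)] their limits on increasingly fine uniform grids,
\item[(ii)] the systems for which some sequence of partitions makes the ambiguity of the abstraction vanish,
\item[(iii)] the error that remains under the best partitions.
\end{itemize}
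\end{problem}

\paragraph*{Overview of the Approach}
On a grid, the image of a cell is comparable in size to the cells it lands on. The number of cells it meets therefore does not tend to one. Averaging this number solves (i). To avoid the effect, the image of each cell must be much smaller than the cells it lands on. Around a periodic trajectory, this is possible only if the linearized dynamics are nilpotent, which leads to (ii). For linear systems, we quantify the same obstruction through volumes of sumsets, addressing (iii). The proofs are collected in the Appendix.

\section{Abstraction-Based Controller Design}

This section recalls the abstraction of \cite{skovbekk} and the synthesis procedure analyzed in \cite{source}.

\subsection{IMDP Abstraction}

Let $B$ be a finite partition of $X$ into nonempty Borel \emph{cells}, each contained in a region of $R$. Its \emph{size} is the largest diameter of a cell. Cells need not be convex, connected, or comparable to one another. Let $C$ be a finite Borel partition of $W$, and let $\Rcal(b,a,c):=\{f(x,a,w):x\in b,\ w\in c\}$.

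\begin{definition}[Reach-Set IMDP]\label{def:imdp}
For a safe cell $b\in B$, an action $a$, and $b'\in B$, let
\begin{align*}
\Plo(b,a,b')&:=\textstyle\sum_{c\in C:\ \Rcal(b,a,c)\subseteq b'}P_W(c),\\
\Pup(b,a,b')&:=\textstyle\sum_{c\in C:\ \Rcal(b,a,c)\cap b'\neq\emptyset}P_W(c).
\end{align*}
The ambiguity set $\Gamma_{b,a}$ consists of the distributions $\gamma$ on $B$ with $\Plo(b,a,\cdot)\le\gamma\le\Pup(b,a,\cdot)$. Unsafe cells are absorbing. The size of the IMDP is the size of $B$.
\end{definition}

For every choice of $C$,
\begin{equation}\label{eq:best}
\begin{aligned}
\Plo(b,a,b')&\le P_W\big(f(x,a,w)\in b'\text{ for all }x\in b\big),\\
\Pup(b,a,b')&\ge P_W\big(f(x,a,w)\in b'\text{ for some }x\in b\big).
\end{aligned}
\end{equation}
In particular, the abstraction is sound: $b'\mapsto\Tau(b'\mid x,a)$ belongs to $\Gamma_{b,a}$ for all $x\in b$. We fix a representative point $s_b$ in each cell and regard distributions on $B$ as measures on these points. The \emph{ambiguity diameter} $\phi$ \cite{source} is the largest $1$-Wasserstein diameter of the sets $\Gamma_{b,a}$.

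\subsection{Robust Dynamic Programming}

Let the deterministic finite automaton of $\varphi$ have initial state $z_{\mathrm{init}}$, transition function $\delta_\varphi$, and accepting set $Z_{\mathrm{acc}}$. Given functionals $\Ecal_{x,a}$, we define value functions as follows. For $x\notin\Xsafe$, set $v_k(x,z):=0$. For $x\in\Xsafe$ and $z\in Z_{\mathrm{acc}}$, set $v_k(x,z):=1$. In all other cases, set $v_0(x,z):=0$ and
\begin{equation}\label{eq:dp}
v_{k+1}(x,z):=\max_{a\in A}\Ecal_{x,a}\big[v_k(\cdot,\delta_\varphi(z,L(\cdot)))\big].
\end{equation}
The output is $x\mapsto v_T(x,\delta_\varphi(z_{\mathrm{init}},L(x)))$.

The choice $\Ecal_{x,a}[\psi]=\E[\psi(f(x,a,w))]$ yields $p_T$. Taking instead the minimum or the maximum of $\sum_{b'}\gamma(b')\psi(s_{b'})$ over $\gamma\in\Gamma_{b,a}$, where $b\ni x$, yields $\underline p_T$ or $\overline p_T$. The synthesized controller plays the maximizing actions of the recursion for $\underline p_T$. Both its satisfaction probability and $p_T$ lie in $[\underline p_T,\overline p_T]$ \cite[Prop.~1]{source}. A sequence of abstractions with sizes tending to zero is \emph{asymptotically optimal} if $\overline p_T-\underline p_T\to0$ uniformly, for every $\varphi$ and $T$.

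\section{The Limit on Uniform Grids}

For $h>0$, let $B^h$ consist of the nonempty sets $r\cap h(k+Q)$ with $r\in R$ and $k\in\ints^n$. Let $C^h$ be a noise partition whose largest diameter is $o(h)$. A superscript $h$ refers to the resulting IMDP. Its limit is governed by two functions of an $n\times n$ matrix:
\begin{align*}
\alo(J)&:=\Lcal(\bar Q\ominus J\bar Q)=\prod_{i=1}^n\Big(1-\sum_{j=1}^n|J_{ij}|\Big)_+,\\
\ahi(J)&:=\Lcal(\bar Q-J\bar Q)=\sum_{|I|=|I'|}|\det J_{I,I'}|.
\end{align*}
The last sum runs over all square minors of $J$, with the empty minor equal to $1$. It is the volume formula \cite{shephard} for the zonotope generated by the unit vectors and the columns of $-J$. Note that $\alo(0)=\ahi(0)=1$, and $\alo(J)<1<\ahi(J)$ for $J\ne0$.

We need two lemmas. The first is a standard consequence of nondegeneracy.

\begin{lemma}\label{lem:tv}
Let $g$ be a bounded Borel function on $W$, and let $a\in A$. For each $x\in\Xsafe$, the image of $g\,dP_W$ under $f(x,a,\cdot)$ has a density. This density depends continuously on $x$ in $L^1(\reals^n)$.
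\end{lemma}

The second shows that the interval endpoints converge weakly to reweighted versions of the kernel.

\begin{lemma}\label{lem:weak}
Let $h\to0$ along a sequence, let $x_h\to x\in\Xsafe\setminus\Delta$, and let $b_h\in B^h$ contain $x_h$. Suppose that $\psi_h:X\to[0,1]$ and a Borel function $\psi:X\to[0,1]$ satisfy $\psi_h(y_h)\to\psi(y)$ whenever $y_h\to y\notin\Delta$. Then, for each $a\in A$,
\[
\sum_{b'}\Pup^h(b_h,a,b')\psi_h(s_{b'})\to\E\big[\ahi(J(x,a,w))\,\psi(f(x,a,w))\big].
\]
The same holds with $\Plo^h$ and $\alo$.
\end{lemma}

Let $\Xi_{x,a}$ be the set of measurable $\xi:W\to\reals$ such that $\E[\xi]=1$ and
\[
\alo(J(x,a,w))\le\xi(w)\le\ahi(J(x,a,w))\quad\text{for all }w.
\]
Define
\begin{equation}\label{eq:limit}
\underline\Ecal^0_{x,a}[\psi]:=\min_{\xi\in\Xi_{x,a}}\E\big[\xi(w)\,\psi(f(x,a,w))\big],
\end{equation}
and define $\overline\Ecal^0_{x,a}$ with a maximum instead. Let $\underline p^0_T$ and $\overline p^0_T$ be the corresponding outputs of \eqref{eq:dp}.

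\begin{theorem}[Grid Limit]\label{thm:limit}
Under Assumptions~\ref{ass:regions}--\ref{ass:smooth}, and for the partitions $B^h,C^h$ above, every $\varphi$ and $T$ satisfy
\[
\underline p^h_T\to\underline p^0_T,\qquad \overline p^h_T\to\overline p^0_T\qquad\text{as }h\to0,
\]
uniformly on compact subsets of $X\setminus\Delta$. At each $x\in\Xsafe\setminus\Delta$ and for all small $h$, the synthesized controller only uses actions that are maximizers in the recursion for $\underline p_T^0$.
\end{theorem}

For additive noise, $J$ does not depend on $w$. If $J\neq0$, substituting $\xi=\alo+(1-\alo)\xi'$ in \eqref{eq:limit} gives
\[
\underline\Ecal^0_{x,a}[\psi]=\alo\,\E[Y]+(1-\alo)\,\mathrm{CVaR}_\beta(Y),
\]
where $Y:=\psi(f(x,a,w))$ and $\beta:=(1-\alo)/(\ahi-\alo)$. Refinement thus solves a risk-averse problem, at a risk level that the designer never chose. For $x_{t+1}=x_t+a_t+w_t$, we have $\alo=0$ and $\ahi=2^n$. At every step, the limit averages only the worst $2^{-n}$-fraction of the noise.

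Refining $C$ can only narrow the intervals. Hence, with coarser noise partitions, the bounds on $B^h$ are asymptotically no better than those of Theorem~\ref{thm:limit}.

\section{Arbitrary Partitions}

We now allow every partition, including those produced by adaptive refinement.

\subsection{Nonlinear Systems}

\begin{definition}[Cycle]
A transition $e=(x,a,w)$ is \emph{regular} if $x\in\Xsafe$, $w\in W^\circ$, and $D_wf(e)$ has rank $n$. A \emph{path} is a sequence of regular transitions $e_t=(x_t,a_t,w_t)$ in which consecutive terms satisfy $f(e_t)=x_{t+1}$. A \emph{cycle} is a path $e_0,\dots,e_{m-1}$, $m\ge1$, with $f(e_{m-1})=x_0$ and all states in the interior of $\Xsafe$. It is \emph{nilpotent} if the matrix $J(e_{m-1})\cdots J(e_0)$ is nilpotent.
\end{definition}

The next lemma turns nilpotency on cycles into faster than exponential decay on paths. It is a statement of Berger--Wang type \cite{bw}. Its proof adapts the recurrence and closing arguments of \cite{ab,kalinin}, using the noise to close the path.

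\begin{lemma}\label{lem:decay}
Suppose that all cycles are nilpotent. Let $\Kcal$ be a compact set of regular transitions $e$ with $f(e)\notin\Delta$, and let $\delta>0$. Then there is $k\ge1$ such that $\|J(e_{k-1})\cdots J(e_0)\|<\delta^k$ for every path $e_0,\dots,e_{k-1}$ in $\Kcal$.
\end{lemma}

In the other direction, a single non-nilpotent cycle forces ambiguity on a set of cells whose volume does not shrink.

\begin{lemma}\label{lem:nogo}
Consider a non-nilpotent cycle and an open set $V$ containing its states. Let $\psi:X\to\reals$ be such that every neighborhood of each state of the cycle contains two continuity points of $\psi$ with different values. Then there are $\varepsilon_0,\eta_0>0$ with the following property. In every reach-set IMDP of size at most $\eta_0$, the safe cells $b\subseteq V$ for which
\begin{equation}\label{eq:gap}
\textstyle\sum_{b'}\big(\gamma(b')-\gamma'(b')\big)\psi(s_{b'})\ge\varepsilon_0
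\end{equation}
for some $a\in A$ and $\gamma,\gamma'\in\Gamma_{b,a}$ have total volume at least $\varepsilon_0$.
\end{lemma}

\begin{theorem}[Nilpotency Criterion]\label{thm:criterion}
Let Assumptions~\ref{ass:regions}--\ref{ass:smooth} hold. There is a sequence of reach-set IMDPs whose sizes and ambiguity diameters tend to zero if and only if every cycle is nilpotent. More precisely:
\begin{itemize}
\item[(a)] If every cycle is nilpotent, then for each $\varepsilon>0$ there is a reach-set IMDP of size at most $\varepsilon$ such that $\phi\le\varepsilon\,\mathrm{diam}(X)$ and $\overline p_T-\underline p_T\le\varepsilon T$ for all $\varphi$ and $T$.
\item[(b)] If some cycle is not nilpotent, then there are $\varepsilon_0,\eta_0>0$ such that $\phi\ge\varepsilon_0$ for every reach-set IMDP of size at most $\eta_0$.
\end{itemize}
\end{theorem}

With several actions, the ambiguity in (b) could belong to an action that is never worth playing. With one action, which is the setting of \cite[Thm.~4]{source}, it appears in the bounds.

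\begin{theorem}[Persistent Gap]\label{thm:gap}
Let Assumptions~\ref{ass:regions}--\ref{ass:smooth} hold, let $|A|=1$, and fix a non-nilpotent cycle. Consider either of the following specifications.
\begin{itemize}
\item[(a)] $\varphi=\square\Prop_{\mathrm{safe}}\land\bigcirc\Prop_G$ and $T=1$. Here the new label $\Prop_G$ marks a suitable finite union of balls $G\subset\Xsafe$, chosen independently of the partition.
\item[(b)] $\varphi=\square\Prop_{\mathrm{safe}}\land\Diamond\Prop_{\mathrm{goal}}$, where the cycle avoids the closure of the goal, and $p_{T-1}$ is not constant on any neighborhood of any state of the cycle.
\end{itemize}
Then there are $\varepsilon_0,\eta_0>0$ such that every reach-set IMDP of size at most $\eta_0$ has $\overline p_T-\underline p_T\ge\varepsilon_0$ on a set of volume at least $\varepsilon_0$.
\end{theorem}

In these cases, no refinement rule gives convergence, even on average over the initial state. If $J$ is everywhere invertible, as for the exact time discretization of a smooth differential equation, then no cycle is nilpotent. The existence of any cycle is then enough for failure.

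\subsection{Linear Systems}

We next quantify the obstruction for the single-action system $x_{t+1}=Fx_t+w_t$, and omit the action from the notation. The events in \eqref{eq:best} are now $b'\ominus Fb$ and $b'-Fb$. The following lemma finds one cell that is unfavorable with respect to all target cells at once.

\begin{lemma}\label{lem:worst}
Every finite nonempty family of nonempty bounded Borel subsets of $\reals^n$ has a member $b$ such that all members $b'$ satisfy
\begin{align*}
\Lcal(b'-Fb)&\ge H(F)\,\Lcal(b'),\\
\Lcal(b'\ominus Fb)&\le\Lcal(b')/H(F).
\end{align*}
\end{lemma}

\begin{theorem}[Optimal Overestimation Factor]\label{thm:linear}
Let Assumptions~\ref{ass:regions} and~\ref{ass:density} hold for $x_{t+1}=Fx_t+w_t$. Let $D\subseteq\Xsafe$ be a nonempty union of regions with $\bar D-F\bar D\subseteq W^\circ$.
\begin{itemize}
\item[(a)] Let $1\le H'<H(F)$. Every reach-set IMDP of small enough size has a cell $b\subseteq D$ such that, for all $x\in b$ and all cells $b'\subseteq D$,
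\[
H'\Plo(b,b')\le\Tau(b'\mid x)\le\Pup(b,b')/H'.
\]
\item[(b)] Let $G\subset D$ be a region of positive volume such that $H(F)\Tau(G\mid x)\le\Tau(D\setminus G\mid x)$ for all $x\in D$. For $\varphi=\square\Prop_{\mathrm{safe}}\land\bigcirc\Prop_G$, define
\[
\Theta:=\lim_{\eta\to0}\ \inf\ \sup_{x\in D}\ \overline p_1(x)/p_1(x),
\]
where the infimum is over all reach-set IMDPs of size at most $\eta$. If $F$ has $\nu$ conjugate pairs of non-real eigenvalues, counted with multiplicity, then
\[
H(F)\le\Theta\le\Big(\frac{1+\sqrt2}{2}\Big)^{\nu}H(F).
\]
In particular, $\Theta=\prod_i(1+|\lambda_i|)$ if the spectrum is real.
\end{itemize}
\end{theorem}

The condition on $D$ says that any point of $\bar D$ can follow any other with positive density. It holds for a small ball around the state of a cycle of length one. The condition on $G$ holds whenever $G$ occupies a small enough fraction of $D$.

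\begin{remark}
Our negative results use the intervals only through \eqref{eq:best}. They therefore also cover overapproximated reachable sets, and noise partitions optimized separately for each pair of cells as in \cite{skovbekk}. They do not concern IMDPs built from the exact extrema of $\Tau(b'\mid\cdot,a)$ over $b$. We do not treat degenerate noise, bound the number of cells in Theorem~\ref{thm:criterion}(a), or determine $\Theta$ exactly for non-real spectrum.
\end{remark}

\section{Case Studies}

We illustrate the results on four examples that can be solved in closed form.

\emph{Contraction does not help.} Let $x_{t+1}=\lambda x_t+w_t$ with $0<|\lambda|\le1$. By Theorem~\ref{thm:limit}, the grid bounds for a one-step event of probability $q$ converge to $q\pm|\lambda|\min\{q,1-q\}$. If there is a cycle, Theorem~\ref{thm:gap}(a) gives an event for which no partition closes the gap, however small $|\lambda|$ is.

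\emph{Expansion does not force failure.} Let $x_{t+1}=Fx_t+w_t$ with $F=\left(\begin{smallmatrix}0&10\\0&0\end{smallmatrix}\right)$. This system is non-contractive in the sense of \cite[Thm.~4]{source}, and on square grids the lower bound converges to a nested $\mathrm{CVaR}_{1/11}$. Yet $F$ is nilpotent, so other partitions are asymptotically optimal. Thus, that theorem does not extend to arbitrary partitions with its hypothesis unchanged. By contrast, a chain of $n$ integrators has $\Theta=2^n$ in the setting of Theorem~\ref{thm:linear}.

\emph{Recurrence matters.} Let $x_{t+1}=x_t+w_t$ and $\Xsafe=[0,10]$. If $w_t$ is uniform on $[0,1]$, there are no cycles, and some partitions are asymptotically optimal. If $w_t$ is uniform on $[-0.01,1]$, every interior state lies on a non-nilpotent cycle, and the ambiguity cannot vanish.

\emph{The controller can be wrong.} Let $w_t$ be uniform on $[-1,1]$ and $\Xsafe=[-2,2]$, and let the task be to reach $[0,2]$ in one step. Action~1 gives $x_{t+1}=x_t+w_t$, and action~2 gives $x_{t+1}=w_t-1/2$. From $x_0=-0.1$, they succeed with probabilities $0.45$ and $0.25$. Their values under \eqref{eq:limit} are $0$ and $0.25$. Every sufficiently fine grid in Theorem~\ref{thm:limit} therefore selects the worse action.

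\appendix
\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Fix $x_0\in\Xsafe$. We show that the image measure is absolutely continuous at $x_0$, and continuous there in total variation. Taking images does not increase total variation, so both properties pass to $L^1$ limits of $g\pi_W$. We may thus assume that $g\pi_W$ is continuous, with compact support in the open set of $w$ for which $(x_0,a,w)$ is regular. This set has probability one.

By a partition of unity, we may further assume that the support lies in a ball on which $w\mapsto(f(x,a,w),w'')$ is a diffeomorphism onto its image for all $x$ near $x_0$. Here $w''$ consists of $d-n$ suitably chosen coordinates of $w$. By change of variables, the image under this map has a density with bounded support that is jointly continuous in $x$ and its argument. Integrating out $w''$ proves both properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
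For small $h$, the cell $b_h$ is a full cube $y_h+hQ$, with $y_h\to x$. Let $\Rcal_h(w):=\Rcal(b_h,a,c)$, where $w\in c\in C^h$. Let $\overline n_h(w)$ count the grid cubes that meet $\Rcal_h(w)$, and let $\underline n_h(w)\in\{0,1\}$ count those that contain it. Both are uniformly bounded, since $\mathrm{diam}\,\Rcal_h(w)=O(h)$.

Put $g(w):=\psi(f(x,a,w))$. The sum in the lemma equals the expectation of $\sum\psi_h(s_{b'})$, taken over the cells that meet $\Rcal_h(w)$. By Lemma~\ref{lem:tv}, $f(x,a,w)\notin\Delta$ almost surely. For such $w$ and small $h$, these cells are full cubes, and the values $\psi_h(s_{b'})$ tend to $g(w)$. By dominated convergence, the sum is $\E[\overline n_hg]+o(1)$. Likewise, the sum with $\Plo^h$ is $\E[\underline n_hg]+o(1)$.

Let $\theta_h(w):=f(y_h,a,w)/h$. For continuous $u$ and $k\in\ints^n\setminus\{0\}$, the quantity $\E[ug\,e^{2\pi\mathrm{i}k\cdot\theta_h}]$ is the Fourier transform at $k/h$ of a density. By Lemma~\ref{lem:tv}, these densities converge in $L^1$, so the quantity tends to $0$ by the Riemann--Lebesgue lemma. Hence the image of $g\,dP_W$ under $w\mapsto(w,\theta_h(w)\bmod\ints^n)$ converges weakly to the product of $g\,dP_W$ and the uniform measure on the torus.

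Write $J(w):=J(x,a,w)$ and $S_h(w):=\Rcal_h(w)/h-\theta_h(w)$. Since $f$ is $C^1$ and the noise cells have diameter $o(h)$, we have $S_h(w)\to J(w)\bar Q$ in Hausdorff distance, uniformly in $w$. The cube $h(k+Q)$ meets $\Rcal_h$ iff $\theta_h-k\in Q-S_h$. It contains $\Rcal_h$ iff $\theta_h-k\in Q\ominus S_h$. Let $Q_\epsilon:=[-\epsilon,1+\epsilon]^n$. For fixed $\epsilon\in(0,1/2)$ and small $h$,
\begin{align*}
Q_{-\epsilon}-J\bar Q&\subseteq Q-S_h\subseteq Q_\epsilon-J\bar Q,\\
Q_{-\epsilon}\ominus J\bar Q&\subseteq Q\ominus S_h\subseteq Q_\epsilon\ominus J\bar Q.
\end{align*}
Thus $N_{-\epsilon}(w,\theta_h)\le\overline n_h\le N_\epsilon(w,\theta_h)$, where
\[
N_{\pm\epsilon}(w,\theta):=\#\{k\in\ints^n:\theta-k\in Q_{\pm\epsilon}-J(w)\bar Q\}.
\]
These functions are bounded and periodic in $\theta$. They are continuous at $(w,\theta)$ unless some $\theta-k$ lies on the boundary of the convex body $Q_{\pm\epsilon}-J(w)\bar Q$. For each $w$, this excludes a null set of $\theta$. Weak convergence therefore gives
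\[
\E[g\,N_{\pm\epsilon}(w,\theta_h)]\to\E[g\,\Lcal(Q_{\pm\epsilon}-J\bar Q)].
\]
Letting $\epsilon\to0$ yields $\E[\overline n_hg]\to\E[\ahi(J)g]$.

The same argument applies to $\underline n_h$. Indeed, $Q_{\pm\epsilon}\ominus J(w)\bar Q$ is defined by upper and lower bounds on each coordinate that are continuous in $w$. The counting function is continuous unless one of these bounds holds with equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We use a standard duality formula (cf.\ \cite{ru,givan}). On a finite measure space, let $0\le l\le u$ be bounded functions with $\int l\le1\le\int u$, and let $0\le\psi\le1$. Then
\begin{multline}\label{eq:dual}
\min\Big\{\textstyle\int\xi\psi: l\le\xi\le u,\ \int\xi=1\Big\}\\
=\max_{t\in[0,1]}\Big\{t+\textstyle\int l\,(\psi-t)_+-\int u\,(t-\psi)_+\Big\}.
\end{multline}
The inequality ``$\ge$'' follows from $\int\xi\psi=t+\int\xi(\psi-t)$. For equality, take the least $t\in[0,1]$ with $\int_{\psi\le t}u+\int_{\psi>t}l\ge1$. Set $\xi=u$ on $\{\psi<t\}$ and $\xi=l$ on $\{\psi>t\}$, and interpolate on $\{\psi=t\}$ so that $\int\xi=1$.

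We prove by induction on $k$ that $\underline v^h_k(x_h,z)\to\underline v^0_k(x,z)$ whenever $h\to0$ and $x_h\to x\notin\Delta$. This property implies that the limit is continuous off $\Delta$ and that the convergence is locally uniform there. Values on $\Delta$ do not affect \eqref{eq:limit}, by Lemma~\ref{lem:tv}.

The claim is clear for $k=0$, for unsafe $x$, and for accepting $z$. Suppose it holds for $k$. Since $L$ is locally constant off $\Delta$, the functions $\psi_h:=\underline v_k^h(\cdot,\delta_\varphi(z,L(\cdot)))$ satisfy the hypothesis of Lemma~\ref{lem:weak}. So do $(\psi_h-t)_+$ and $(t-\psi_h)_+$.

Fix $a$. Apply \eqref{eq:dual} to the counting measure on $B^h$ with bounds $\Plo^h,\Pup^h$, and to $P_W$ with bounds $\alo(J),\ahi(J)$. By Lemma~\ref{lem:weak}, the first objective converges to the second for each $t$. The objectives are uniformly Lipschitz in $t$, because $\sum_{b'}\Pup^h(b_h,a,b')$ is bounded. Hence their maxima converge.

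Thus the value of each action converges. Since $A$ is finite, this completes the induction and proves the statement on the controller. The optimistic recursion is handled by replacing $\psi$ with $1-\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
We use two published results.

(E1) \cite[Appendix]{morris} Let $\sigma$ be a continuous map of a compact metric space. Let $F_k$ be upper semicontinuous functions into $[-\infty,\infty)$ with $F_{k+l}\le F_k+F_l\circ\sigma^k$. Then $\inf_k\frac1k\max F_k$ is the supremum of $\inf_k\frac1k\int F_k\,d\mu$ over the ergodic invariant probability measures $\mu$.

(E2) \cite[Sec.~4]{flq} A bounded measurable cocycle of possibly singular matrices over an invertible ergodic transformation admits, almost everywhere, a measurable equivariant splitting into Oseledets spaces. The nonzero vectors of each space grow at the corresponding Lyapunov exponent.

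Suppose the lemma fails. Let $\sigma$ be the shift on $\Kcal^{\ints}$. For $\omega=(e_t)_{t\in\ints}$, put $F_k(\omega):=\log\|J(e_{k-1})\cdots J(e_0)\|$ if $e_0,\dots,e_{k-1}$ is a path, and $F_k(\omega):=-\infty$ otherwise. These functions satisfy the hypotheses of (E1), and $\max F_k\ge k\log\delta$ for all $k$. So some ergodic $\mu$ has $\inf_k\frac1k\int F_k\,d\mu>-\infty$.

In particular, $\int F_2\,d\mu>-\infty$, so almost every $\omega$ is a two-sided path. Its states lie in $\Xsafe\setminus\Delta$, hence in the interior of $\Xsafe$. Moreover, the top Lyapunov exponent of $J$ is finite. Let $j$ be its multiplicity. The exterior power $\Lambda(e):=\wedge^jJ(e)$ then has a finite and simple top exponent.

By (E2), there is a measurable unit vector $u(\omega)$ spanning the top space, and $\Lambda(e_0)u(\omega)$ is a nonzero multiple of $u(\sigma\omega)$. Let $\ell(\omega)$ be the row vector that vanishes on the other spaces and satisfies $\ell(\omega)u(\omega)=1$. Those spaces grow strictly more slowly, so almost surely
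\[
\Lambda(e_{k-1})\cdots\Lambda(e_0)=c_k\big(u(\sigma^k\omega)\ell(\omega)+o(1)\big)
\]
with scalars $c_k\neq0$.

Apply Poincar\'e recurrence to the preimages of a countable base of open sets under $\omega\mapsto(e_0,u(\omega))$. For almost every $\omega$, we obtain $k_i\to\infty$ with $e_{k_i}\to e_{-1}$ and $u(\sigma^{k_i}\omega)\to u(\sigma^{-1}\omega)$.

The transition $e_{-1}$ is regular. By the implicit function theorem, for large $i$ we can change only the noise of $e_{k_i}$ to obtain a regular transition $\tilde e_i$ with $f(\tilde e_i)=f(e_{-1})$ and $\tilde e_i\to e_{-1}$. Then $e_0,\dots,e_{k_i-1},\tilde e_i$ is a cycle. Its Jacobian product $M_i$ satisfies
\[
c_{k_i}^{-1}\wedge^j\!M_i\to\Lambda(e_{-1})\,u(\sigma^{-1}\omega)\,\ell(\omega).
\]
The limit is a nonzero multiple of $u(\omega)\ell(\omega)$, so its trace is nonzero. Hence $M_i$ is not nilpotent for large $i$, a contradiction.
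\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nogo}]
Let the cycle be $(x_t^*,a_t,w_t^*)$, with indices modulo $m$. Let $J_t$ be its Jacobians and $M:=J_{m-1}\cdots J_0$. We write $x\sim y$ if $x$ and $y$ lie in the same cell. The idea is that, without ambiguity, a displacement within a cell could be multiplied by a fixed large factor at every step.

\emph{Step 1: robust growth.} We claim that there are $v\neq0$, $\delta>0$, and an integer $N\ge1$ such that
\begin{equation}\label{eq:growth}
\textstyle\sup_k\|N^k\tilde J_{k-1}\cdots\tilde J_0v\|=\infty
\end{equation}
whenever $\|\tilde J_k-J_k\|\le\delta$ for all $k\ge0$.

Split $\reals^n$ into $\mathrm{im}\,M^n\neq\{0\}$, where $M$ is invertible, and $\ker M^n$, where it is nilpotent. Choose $\lambda>0$ and norms on these spaces such that $|Mv_1|\ge3\lambda|v_1|$ on the first and $|Mv_2|\le\lambda|v_2|$ on the second. Put $|v|:=\max\{|v_1|,|v_2|\}$. If $|M'-M|\le\lambda$ and $|v_2|\le|v_1|$, then
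\[
|(M'v)_1|\ge2\lambda|v|\ge|(M'v)_2|.
\]
So $M'$ preserves the cone $\{|v_2|\le|v_1|\}$ and multiplies norms in it by at least $2\lambda$. Take $v\ne0$ in this cone. Take $\delta$ so small that each product over a full period is within $\lambda$ of $M$, and $N$ with $2\lambda N^m>1$. This proves the claim.

\emph{Step 2: local coordinates.} For each $t$, choose $d-n$ coordinates $w''$ of $w$ such that $(x,w)\mapsto(x,f(x,a_t,w),w'')$ is a local diffeomorphism at $(x_t^*,w_t^*)$. Write its inverse as $(x,z,w'')\mapsto(x,\omega_t(x,z,w''))$. Thus $\omega_t$ is a noise value that sends $x$ to $z$.

Choose small open balls $V_t\subseteq V\cap\Xsafe$ around $x_t^*$, and $Y_t$ around $(w_t^*)''$. Equip $Y_t$ with its uniform probability measure; it is a single point if $d=n$. By continuity, we can choose these balls and $\beta>0$ so that, for all $x,y\in V_t$, $z\in V_{t+1}$, and $w''\in Y_t$:
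\begin{itemize}
\item[(i)] $\omega_t(x,z,w'')\in W^\circ$ and $\|J(y,a_t,\omega_t(x,z,w''))-J_t\|\le\delta$;
\item[(ii)] the map $\Phi(z):=f(y,a_t,\omega_t(x,z,w''))$ satisfies $\|D\Phi(z)-I\|\le1/2$;
\item[(iii)] for Borel $S\subseteq V_{t+1}\times Y_t$, the probability $P_W(\omega_t(x,S))$ is at least $\beta$ times the product measure of $S$.
\end{itemize}
For (ii), note that $\Phi$ is the identity when $y=x$. Property (iii) follows from change of variables and Assumption~\ref{ass:density}. By (i) and convexity of $V_t$,
\begin{equation}\label{eq:increment}
\Phi(z)-z=\tilde J(z)(y-x),\qquad\|\tilde J(z)-J_t\|\le\delta.
\end{equation}
By (ii), $\Phi$ is injective on $V_{t+1}$ with a $2$-Lipschitz inverse. Taking preimages under $\Phi$ therefore increases volume by a factor of at most $2^n$.

By the hypothesis on $\psi$, there are points $z_t^0,z_t^1$ and $\rho,\zeta>0$ such that $\Ball(z_t^i,2\rho)\subseteq V_t$ and
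\[
\inf_{\Ball(z_t^1,2\rho)}\psi\ \ge\ \zeta+\sup_{\Ball(z_t^0,2\rho)}\psi .
\]
Let $O_t^i:=\Ball(z_t^i,\rho)$, and let $\mu$ be the volume of a ball of radius $\rho/2$. Let $K\ge1$ be a Lipschitz constant of $f$ in $x$ on $X\times A\times W$. Set
\[
\epsilon:=\frac{\beta\mu}{2N2^{nN}},\qquad\eta_0:=\frac{\rho}{2NK}.
\]
None of these constants depends on the partition.

\emph{Step 3: many cells are split by the dynamics.} Fix a partition of size at most $\eta_0$. A \emph{$t$-pair} is a pair $x\sim y$ of points in $O_t^0\cup O_t^1$. For such a pair and $i\in\{0,1\}$, let $E^i$ be the set of $w$ such that
\[
f(x,a_t,w)\in O_{t+1}^i\quad\text{and}\quad f(x,a_t,w)\not\sim f(y,a_t,w).
\]
The pair \emph{splits} if $P_W(E^0)\ge\epsilon$ and $P_W(E^1)\ge\epsilon$. Let $U$ be the union of the cells that contain a splitting $t$-pair for some $t$. Then $U\subseteq V\cap\Xsafe$. We claim that $\Lcal(U)\ge\mu/2$.

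Suppose not, and let $(x,y)$ be a $t$-pair outside $U$. Then $P_W(E^i)<\epsilon$ for some $i$. If $z\in O_{t+1}^i$ and $\Phi(z)\not\sim z$, then $\omega_t(x,z,w'')\in E^i$. By (iii) and Fubini's theorem, we can fix $w''$ so that
\[
S':=\{z\in O_{t+1}^i:\Phi(z)\not\sim z\}
\]
has volume less than $\epsilon/\beta$.

The map $\Phi$ moves points by at most $K\eta_0=\rho/(2N)$. So the first $N$ iterates of any $z\in\Ball(z_{t+1}^i,\rho/2)$ stay in $O_{t+1}^i$. The set of such $z$ with $\Phi^j(z)\in S'$ for some $0\le j<N$ has volume less than $N2^{nN}\epsilon/\beta=\mu/2$. Hence some $z\notin U$ in this ball satisfies
\[
z\sim\Phi(z)\sim\cdots\sim\Phi^N(z).
\]
Then $(z,\Phi^N(z))$ is a $(t+1)$-pair outside $U$. Summing \eqref{eq:increment} along the iterates gives
\[
\Phi^N(z)-z=N\tilde J(y-x),\qquad\|\tilde J-J_t\|\le\delta.
\]

To start this procedure, note that $O_0^0\setminus U$ has positive volume. Some line parallel to $v$ therefore meets it in infinitely many points, and two of them share a cell. Iterating from this $0$-pair and using \eqref{eq:growth}, we obtain points in a common cell that are arbitrarily far apart. This contradiction proves the claim.

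\emph{Step 4: split cells are ambiguous.} Let $(x,y)$ be a splitting $t$-pair in a cell $b$, and let $a:=a_t$. Define $\gamma'(b'):=\Tau(b'\mid x,a)$ and
\begin{multline*}
\gamma(b'):=\gamma'(b')+\epsilon P_W(f(y,a,w)\in b'\mid E^1)\\
-\epsilon P_W(f(x,a,w)\in b'\mid E^0).
\end{multline*}
The added term is at most the probability that $f(y,a,w)\in b'$ and $f(x,a,w)\notin b'$. The subtracted term is at most the probability that $f(x,a,w)\in b'$ and $f(y,a,w)\notin b'$. So $\gamma(b')$ lies between the probability that both successors are in $b'$ and the probability that at least one is. Since $\gamma$ sums to one, \eqref{eq:best} gives $\gamma,\gamma'\in\Gamma_{b,a}$.

As $(K+1)\eta_0\le\rho$, the added mass has its representatives in $\Ball(z_{t+1}^1,2\rho)$, and the removed mass has its representatives in $\Ball(z_{t+1}^0,2\rho)$. The left side of \eqref{eq:gap} is therefore at least $\epsilon\zeta$. Take $\varepsilon_0:=\min\{\epsilon\zeta,\mu/2\}$.
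\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
For (b), apply Lemma~\ref{lem:nogo} with $\psi$ the first coordinate. This function is $1$-Lipschitz, so the left side of \eqref{eq:gap} is at most $\phi$. It remains to prove (a).

\emph{Step 1: truncation.} Fix $x\in\Xsafe$ and $a\in A$. By Lemma~\ref{lem:tv}, almost every $w$ gives a regular transition with $f(x,a,w)\notin\Delta$. Choose a compact set of such $w$ with probability at least $1-\varepsilon/2$. Both conditions persist on this set when $x$ varies in a small compact neighborhood relative to $\Xsafe$. A finite cover yields a set $\Kcal$ as in Lemma~\ref{lem:decay} such that
\[
P_W\big((x,a,w)\in\Kcal\big)\ge1-\varepsilon/2\quad\text{for all }x\in\Xsafe,\ a\in A.
\]
By Lemma~\ref{lem:tv}, the transition densities from $\Xsafe$ form a compact subset of $L^1$. So there is $\theta>0$ such that every set of volume at most $\theta$ has transition probability at most $\varepsilon/2$. Choose $\delta>0$ with $2n(n+1)\delta\Lcal(X)<\theta$, and take $k$ from Lemma~\ref{lem:decay}.

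\emph{Step 2: adapted norms.} Partition $X$ into finitely many boxes $D$ of diameter at most $\rho$. Let $\Jcal(D,D')$ be the set of matrices within $\rho$ of some $J(e)$, where $e=(x,a,w)\in\Kcal$, $x\in D$, and $f(e)\in D'$. A \emph{chain from $D_0$} is a sequence of matrices $\tilde J_t\in\Jcal(D_t,D_{t+1})$.

For small $\rho$, every chain of length $k$ has a product of norm at most $\delta^k$. Otherwise, letting $\rho\to0$ and using compactness of $\Kcal$ would give a path that violates Lemma~\ref{lem:decay}. Fix such a $\rho$. Following the construction of Rota and Strang \cite{rs}, put
\[
|v|_D:=\sup\delta^{-j}\|\tilde J_{j-1}\cdots\tilde J_0v\|,
\]
with the supremum over all chains from $D$ of length $j\ge0$. Splitting a chain into blocks of length $k$ shows that this is finite. It is a norm, and
\begin{equation}\label{eq:contract}
|\tilde Jv|_{D'}\le\delta|v|_D\quad\text{for all }\tilde J\in\Jcal(D,D').
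\end{equation}
By Auerbach's lemma, there are invertible matrices $M_D$ with $\|v\|_\infty\le|M_Dv|_D\le n\|v\|_\infty$ for all $v$.

\emph{Step 3: the partition.} Let the cells be the nonempty sets $r\cap D\cap hM_D(l+Q)$, with $r\in R$ and $l\in\ints^n$. Let the noise cells have diameter at most $h^2$. The size is at most $\varepsilon$ for small $h$.

Consider a safe cell $b\subseteq D$, a point $x\in b$, and a transition $(x,a,w)\in\Kcal$. Let $z:=f(x,a,w)\in D'$. For small $h$, uniformly in these choices, each $y\in b$ satisfies $f(y,a,w)-z=\tilde J(y-x)$ with $\tilde J\in\Jcal(D,D')$. Since $|y-x|_D\le nh$, \eqref{eq:contract} gives $|f(y,a,w)-z|_{D'}\le n\delta h$. Varying $w$ within its cell $c$ adds $O(h^2)$. Hence, for small $h$,
\[
\Rcal(b,a,c)\subseteq z+(n+1)\delta hM_{D'}[-1,1]^n.
\]
The right side lies in a single cell unless $z$ belongs to an exceptional set with two parts. The first is an $O(h)$-neighborhood of the compact null set $\Delta\cup\bigcup_D\partial D$. The second consists of the $z\in D'$ for which some coordinate of $M_{D'}^{-1}z/h$ is within $(n+1)\delta$ of an integer. Their total volume is at most $2n(n+1)\delta\Lcal(X)+o(1)$, which is less than $\theta$ for small $h$. By Step~1,
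\[
\textstyle\sum_{b'}\Plo(b,a,b')\ge1-\varepsilon\quad\text{for all safe }b\text{ and all }a.
\]

Any two members of $\Gamma_{b,a}$ thus share mass at least $1-\varepsilon$. This gives $\phi\le\varepsilon\,\mathrm{diam}(X)$. It also shows that their expectations of a $[0,1]$-valued function differ by at most $\varepsilon$. Each step of \eqref{eq:dp} therefore increases $\sup(\overline v_k-\underline v_k)$ by at most $\varepsilon$, and $\overline p_T-\underline p_T\le\varepsilon T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For (a), let $G\subset\Xsafe$ be a union of small disjoint closed balls, with each state of the cycle on the boundary of one of them. Refining $R$ by $G$ preserves Assumption~\ref{ass:regions}. The indicator of $G$ satisfies the hypothesis of Lemma~\ref{lem:nogo}. On a safe cell $b$, the bounds $\overline p_1$ and $\underline p_1$ are the maximum and minimum of $\gamma(G)$ over $\Gamma_{b,a}$. The claim follows.

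For (b), let $V$ be the interior of $\Xsafe$ minus the closure of the goal, and let $\psi:=p_{T-1}$. The hypothesis forces $T\ge2$. On $V$ we have $\psi(x)=\E[p_{T-2}(f(x,a,w))]$, which is continuous by Lemma~\ref{lem:tv}. So Lemma~\ref{lem:nogo} applies. On each cell that it provides,
\[
\overline p_T-\underline p_T\ge\sum_{b'}\big(\gamma(b')\overline p_{T-1}(s_{b'})-\gamma'(b')\underline p_{T-1}(s_{b'})\big)\ge\varepsilon_0,
\]
because $\underline p_{T-1}\le\psi\le\overline p_{T-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:worst}]
Krachun and Petrov \cite[Thm.~2]{kp} prove that, for every linear operator $S$ on a Euclidean space and every subset $K$,
\begin{equation}\label{eq:kp}
\Lcal_*(K+SK)\ge H(S)\,\Lcal_*(K),
\end{equation}
where $\Lcal_*$ is inner Lebesgue measure. We apply this to a product of cells.

Suppose that every $b$ has a partner $b'$ violating one of the two inequalities. Following partners in the finite family, we find $b_0,\dots,b_{m-1}$ such that $b_t$ is a partner of $b_{t-1}$, with indices modulo $m$. If this pair violates the first inequality, put
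\[
K_t:=b_t,\qquad K_t':=b_t-Fb_{t-1},\qquad\sigma_t:=-1.
\]
Otherwise, put
\[
K_t:=b_t\ominus Fb_{t-1},\qquad K_t':=b_t,\qquad\sigma_t:=1.
\]
In both cases, $\Lcal(K_t')<H(F)\Lcal(K_t)$ and $K_t+\sigma_tFb_{t-1}\subseteq K_t'$. Also, $K_t$ lies in a translate of $b_t$. Hence $K_t+\sigma_tFK_{t-1}$ lies in a translate of $K_t'$.

Let $K:=\prod_tK_t\subset\reals^{nm}$, and define $S$ by $(Sy)_t:=\sigma_tFy_{t-1}$. Since $S^m=\pm\,\mathrm{diag}(F^m,\dots,F^m)$, the eigenvalues of $S$ have the moduli $|\lambda_i|$, each repeated $m$ times. Thus $H(S)=H(F)^m$. The set $K+SK$ lies in a translate of $\prod_tK_t'$, so
\[
\Lcal_*(K+SK)\le\textstyle\prod_t\Lcal(K_t')<H(F)^m\Lcal(K).
\]
This contradicts \eqref{eq:kp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The density $\pi_W$ is uniformly continuous and bounded away from zero on a neighborhood of the compact set $\bar D-F\bar D$.

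For (a), apply Lemma~\ref{lem:worst} to the cells in $D$ to obtain $b$. For a cell $b'\subseteq D$, let $\pi_-$ and $\pi_+$ be the infimum and supremum of $\pi_W$ on $b'-Fb$. This set contains both $b'\ominus Fb$ and $b'-Fx$ for $x\in b$. By \eqref{eq:best},
\begin{align*}
\Pup(b,b')&\ge\pi_-H(F)\Lcal(b'),\\
\Plo(b,b')&\le\pi_+\Lcal(b')/H(F).
\end{align*}
Also, $\pi_-\Lcal(b')\le\Tau(b'\mid x)\le\pi_+\Lcal(b')$. Since $\pi_+/\pi_-\to1$ uniformly as the size tends to zero, (a) follows.

In (b), we have $p_1(x)=\Tau(G\mid x)$ on $D$, and the limit defining $\Theta$ exists by monotonicity. If $H(F)=1$, the lower bound is soundness. Otherwise, take $H'$, $b$, and $x\in b$ as in (a). Multiply $\Tau(b'\mid x)$ by $H'$ on the cells of $G$ and by $1-s$ on the cells of $D\setminus G$, where
\[
s:=(H'-1)\frac{\Tau(G\mid x)}{\Tau(D\setminus G\mid x)}\le1-\frac1{H'}.
\]
Leave the other cells unchanged. The result is a probability distribution, and it lies in $\Gamma_b$ by (a) and soundness. Hence $\overline p_1(x)\ge H'p_1(x)$. Letting $H'\to H(F)$ gives $\Theta\ge H(F)$.

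For the upper bound, fix an invertible matrix $M$. Use the cells $r\cap hM(k+Q)$ and noise cells of diameter at most $h^2$. For cells $b\subseteq D$ and $b'\subseteq G$, the noise cells counted in $\Pup(b,b')$ lie within $h^2$ of $b'-Fb$. This set is contained in a translate of the convex body $h(M\bar Q-FM\bar Q)$, whose volume is $h^n|\det M|\,\ahi(M^{-1}FM)$. Therefore, uniformly in $b$, $b'$, and $x\in b$,
\[
\frac{\Pup(b,b')}{h^n|\det M|}\le\big(\ahi(M^{-1}FM)+o(1)\big)\,\pi_W(s_{b'}-Fx).
\]
Since $\Lcal(\partial G)=0$, the Riemann sums $\sum_{b'\subseteq G}h^n|\det M|\,\pi_W(s_{b'}-Fx)$ converge to $p_1(x)$ uniformly on $D$, where $p_1$ is bounded away from zero. As $\overline p_1(x)\le\sum_{b'\subseteq G}\Pup(b,b')$, we obtain $\Theta\le\ahi(M^{-1}FM)$.

By rescaling a real Jordan basis, we can make $M^{-1}FM$ arbitrarily close to a block diagonal matrix. Its blocks are the real eigenvalues of $F$ and, for each non-real pair $\lambda=u\pm\mathrm{i}v$, the matrix $\left(\begin{smallmatrix}u&-v\\v&u\end{smallmatrix}\right)$. The function $\ahi$ is continuous and multiplicative over diagonal blocks. A real eigenvalue contributes $1+|\lambda|$, and a non-real pair contributes
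\begin{align*}
1+2|u|+2|v|+|\lambda|^2&\le1+2\sqrt2\,|\lambda|+|\lambda|^2\\
&\le\tfrac{1+\sqrt2}{2}\,(1+|\lambda|)^2.
\end{align*}
This proves the upper bound.
\end{proof}

\end{document}
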